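# The critical exponent of $l_{2,p}$-minimization for Vandermonde matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vandermonde matrix with $m\ge 2k$ rows determines every jointly $k$-sparse signal, and $l_{2,p}$-minimization recovers all these signals when $p$ is below a critical exponent $p^*$. We determine this exponent asymptotically. For $k\ge2$ and $n$ equispaced nodes on the line or the circle,
$$p^*\sim\frac{c(m,k)}{\ln (n/m)},\qquad c(m,k)=\sum_{l=2k}^{m}\frac1{\lfloor l/2\rfloor}\ln\frac{\lceil l/2\rceil}{\lceil l/2\rceil-1},$$
as $n/m\to\infty$, uniformly in $m$, $k$ and the number of measurement vectors. The constant is within 4% of $\frac4{2k-1}-\frac4m$. On the circle, this is the sharp threshold for super-resolution by $l_p$-minimization without separation or sign assumptions. We also give an explicit range of recovery for arbitrary real or unimodular nodes. For fixed $m$, we find the limit of the whole null space constant and prove that equispaced nodes are asymptotically optimal.

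**keywords:** joint sparse recovery, null space constant, $l_p$-minimization, Vandermonde matrix, super-resolution

## 1 INTRODUCTION

Joint sparse recovery asks for an $n\times r$ matrix with few nonzero rows, given its image $B$ under an $m\times n$ matrix $A$. The direct model minimizes the number $\|X\|_{2,0}$ of nonzero rows subject to $AX=B$. Its usual relaxation is $l_{2,p}$-minimization,
$$\min_X\ \|X\|_{2,p}^p=\sum_{i=1}^n\|X_{row\ i}\|_2^p\quad s.t.\quad AX=B,\qquad 0<p\le1. \tag{1}$$
We call $X$ *$k$-sparse* if $\|X\|_{2,0}\le k$, and *recovered* if it is the unique solution of (1) with $B=AX$. The *critical exponent* $p^*(A,k)$ is the supremum of those $p\in(0,1]$ for which every $k$-sparse matrix is recovered.

Wang and Peng [1] look for a computable range of such $p$ that avoids restricted isometry constants. Their example of a matrix suited to this purpose is the Vandermonde matrix
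$$A=(t_i^{\,l})_{0\le l<m,\ 1\le i\le n} \tag{2}$$
with distinct nodes $t_i$. Any $m$ of its columns are independent, so $l_{2,0}$-minimization succeeds whenever $m\ge2k$. We ask what the critical exponent of this matrix really is, and which nodes make it largest. A small case suggests the scale.

**Example 1.** Let $k=2$ and $m=4$, and take the nodes $-N,\dots,N$ with $N\ge2$. The vector with entries
$$(-N^{-2},\ 1,\ -2+2N^{-2},\ 1,\ -N^{-2})\quad\text{at the nodes}\quad(-N,-1,0,1,N)$$
lies in the null space. If $N^{2p}\ge2$, its two largest entries carry at least half of the sum of the $p$-th powers of the moduli, and recovery fails. Hence $p^*\le\frac{\ln2}{2\ln N}$.

This bound turns out to be asymptotically exact. With more rows, the worst null vectors occupy many length scales at once.

### 1.1 Related Work

Recovery of all sparse vectors is characterized by a null space property that is monotone in $p$ (Gribonval and Nielsen [2]). Foucart and Gribonval [3] and Lai and Liu [4] showed that this property does not depend on $r$. Sun [5] and Chen and Gu [6] prove that $p^*>0$ when any $2k$ columns are independent. A sufficient range of $p$ in terms of the eigenvalues of $A^TA$ is stated in [1], and Wang and Zhou [7] propose a sufficient range for Vandermonde matrices. Example 3 shows that the range in [1] is too large.

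When the nodes are the $n$-th roots of unity, (2) describes super-resolution on a grid, with super-resolution factor $n/m$. Candès and Fernandez-Granda [8] proved that $p=1$ works for well-separated supports. Without separation, Donoho [9], Demanet and Nguyen [10], Li and Liao [11] and Batenkov et al. [12] studied the conditioning of the problem. For fixed $t$, the worst set of $2t$ columns has condition number of order $(n/m)^{2t-1}$.

The best earlier guarantee known to us comes from inserting this estimate into the recovery condition of Foucart and Lai [13]. For fixed $k<t\le m/2$, it gives recovery when
$$p\ln(n/m)<\frac{\ln(t/k)}{4t-2}-o(1).$$
For large $k$ the right side is at most about $1/(4ek)$, whereas the true constant for $m\gg k$ is about $2/k$. That argument gives no necessary condition and does not cover $m=2k$ or $m=2k+1$.

We borrow two classical tools. One is the length–area method, as used in the Cartwright–Spencer theory of multivalent functions [14, Chapter 2]. The other is the use of finite differences on clustered nodes to build bad examples, as in [9, 11].

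### 1.2 Main Contribution

Let $c(m,k)$ be the sum displayed in the abstract. We prove three results.

(I). For arbitrary real or unimodular nodes, $p^*$ has an explicit lower bound in terms of $m$, $k$ and the relative spacing of the nodes (Theorem 1).

(II). For equispaced nodes and $L=\ln(n/m)$,
$$\frac{c(m,k)}{p^*(A,k)}=L+O\Big(\ln\big(2+\min\{m/k,\,L\}\big)\Big),$$
with an absolute implied constant (Theorem 2).

(III). For fixed $m$ and $k$, the null space constant of equispaced nodes at $p=s/\ln n$ converges to an explicit function of $s$. No other real or unimodular nodes give a smaller limit (Theorem 3).

Section 2 bounds the decay of the sorted entries of a null vector and proves (I). Section 3 constructs null vectors that match this bound and proves (II) and (III). Section 4 discusses the results.

### 1.3 Notation

Throughout, $n>m\ge2k\ge4$ and $A$ is the matrix (2). Either the nodes and signals are real, or the nodes lie on the unit circle and the signals are complex. The nodes are *equispaced* if they form a real arithmetic progression or are all the $n$-th roots of unity.

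For real nodes, $\nu$ denotes their diameter divided by their smallest distance. On the circle, $\nu$ denotes $2\pi$ divided by their smallest angular distance. Always $\nu\ge n-1\ge m$, and $\nu\le n$ for equispaced nodes.

A vector $z$ lies in $Ker(A)$ exactly when $\sum_i z_iP(t_i)=0$ for every polynomial $P$ of degree less than $m$. Thus affine changes of the nodes preserve $Ker(A)$. A nonzero null vector has at least $m+1$ nonzero entries. We call it *sorted* if it has been scaled, and the nodes relabelled, so that $1=|z_1|\ge|z_2|\ge\cdots$.

The matrix $Z_S$ keeps the rows of $Z$ indexed by $S$ and is zero elsewhere. We write $\ln^+x=\max\{\ln x,0\}$.

## 2 A RANGE OF EQUIVALENCE FOR VANDERMONDE MATRICES

We use the null space constant of [1].

**Definition 1.** The constant $h(p,A,r,k)$ is the least number $h$ such that $\|Z_S\|_{2,p}^p\le h\|Z_{S^C}\|_{2,p}^p$ for all $|S|\le k$ and all $n\times r$ matrices $Z$ with $AZ=0$.

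The following facts are known [2, 3, 4]. We recall the proof to cover both fields.

**Proposition 1.** *The constant $h(p)=h(p,A,r,k)$ is independent of $r$, and*
$$h(p)=\max_{z\in Ker(A)\text{ sorted}}\ \frac{\sum_{j\le k}|z_j|^p}{\sum_{j>k}|z_j|^p}. \tag{3}$$
*It is nondecreasing in $p$. Every $k$-sparse matrix is recovered if and only if $h(p)<1$.*

*Proof.* For $r=1$, formula (3) is the definition, and the maximum exists by compactness. For general $r$, apply the scalar inequality to $Zg$, with $g$ a standard Gaussian vector, and take expectations. Since $\mathbb E|(Zg)_i|^p$ is a fixed multiple of $\|Z_{row\ i}\|_2^p$, the same constant works. Matrices with one nonzero column attain it.

After rescaling $z$ so that $|z_k|=1$, the numerator in (3) is nondecreasing in $p$ and the denominator is nonincreasing. This proves monotonicity.

If $h(p)<1$, $X$ is supported on $S$ with $|S|\le k$, and $Z\neq0$ satisfies $AZ=0$, then
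$$\|X+Z\|_{2,p}^p\ge\|X\|_{2,p}^p-\|Z_S\|_{2,p}^p+\|Z_{S^C}\|_{2,p}^p>\|X\|_{2,p}^p.$$
If $h(p)\ge1$, take an extremal pair $Z,S$. Then $Z_S$ is not recovered, because $-Z_{S^C}$ has the same image and no larger objective value. ∎

The sorted entries of a null vector will be described by the following objects.

**Definition 2.** A *profile of order $J$* is a sequence $1=b_k\ge b_{k+1}\ge\dots\ge b_{J+1}>0$. Its *mass* and *cost* are
$$M(b)=\sum_{j=k+1}^{J+1}b_j,\qquad W(b)=\sum_{j=k}^{J}\frac1{j-1}\ln\frac{b_j}{b_{j+1}}.$$

To find the cheapest profile of order $m$ with a given mass, put
$$\beta_j=\frac1{\min\{(j-1)(j-2),\lfloor m^2/4\rfloor\}},\qquad a^\mu_j=\min\{1,\mu\beta_j\}\qquad(k<j\le m+1),$$
and $a_k^\mu=1$. The cost is a positive linear combination of the numbers $\ln(1/b_j)$, $j>k$. Therefore, as $\mu$ decreases from $\lfloor m^2/4\rfloor$ to $0$, the cost $W(a^\mu)$ increases from $0$ to $\infty$ and the mass $M(a^\mu)$ decreases from $m+1-k$ to $0$. Both change continuously and strictly. The relation
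$$H_{m,k}\big(W(a^\mu)\big)=\frac{k}{M(a^\mu)} \tag{4}$$
thus defines a continuous, strictly increasing function $H_{m,k}$ on $[0,\infty)$.

**Proposition 2.** *(a) Every profile $b$ of order $m$ satisfies $k/M(b)\le H_{m,k}(W(b))$.*

*(b) The profile $a^{k(k-1)}$ has mass $k$ and cost $c(m,k)$. Hence $H_{m,k}(c(m,k))=1$.*

*(c) The term of $c(m,k)$ with index $l$ lies between $\frac4{l(l-1)}$ and $1.04\cdot\frac4{l(l-1)}$. Hence*
$$\frac4{2k-1}-\frac4m\le c(m,k)\le1.04\Big(\frac4{2k-1}-\frac4m\Big)<2 .$$

*Proof.* Let $q=\lfloor m/2\rfloor$. Then $\beta_j=1/((j-1)(j-2))$ for $j\le q+1$, and $\beta_j=1/(q(m-q))$ for $j\ge q+2$. Telescoping and the inequality $(i-1)(m+1-i)\le q(m-q)$ give
$$\sum_{j=i+1}^{m+1}\beta_j\le\frac1{i-1}\quad(k\le i\le m),\qquad\text{with equality for }i\le q+1. \tag{5}$$

(a) Choose $\mu$ so that $a=a^\mu$ has the same mass as $b$. Put $R_i=\sum_{j>i}a_j$, so that $R_i\le\mu/(i-1)$. If $a_i>a_{i+1}$, then $i\le q+1$ and $a_j=\mu\beta_j$ for all $j>i$, so $R_i=\mu/(i-1)$. Consequently
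$$\sum_{j>k}a_j\ln\frac1{b_j}=\sum_{i=k}^mR_i\ln\frac{b_i}{b_{i+1}}\le\mu W(b),\qquad \sum_{j>k}a_j\ln\frac1{a_j}=\mu W(a).$$
Also $\sum a_j\ln(b_j/a_j)\le\sum(b_j-a_j)=0$. It follows that $W(a)\le W(b)$, and (4) gives the claim.

(b) For $\mu=k(k-1)$ we have $a_j^\mu=\mu\beta_j$ for all $j>k$. The mass is $k$ by (5), and the cost is
$$\sum_{i=k}^{q-1}\frac1i\ln\frac{i+1}{i-1}+\frac1q\ln\frac{m-q}{q-1}.$$
This is $c(m,k)$ with the terms $l=2i$ and $l=2i+1$ grouped together.

(c) Let $x\ge3$ be the odd member of $\{l-1,l\}$. The term in question equals $\frac4{l(l-1)}\cdot\frac x2\ln\frac{x+1}{x-1}$. The second factor is $1+\frac1{3x^2}+\frac1{5x^4}+\cdots$, which lies between $1$ and $\frac32\ln2<1.04$. ∎

The next lemma is the central estimate. It bounds the cost of the profile of a null vector, however large its support is.

**Lemma 1.** *Let $0<p<1$, $k\le J\le m$ and $\kappa\ge1$. Let $z$ be a sorted null vector with $\sum_{j>k}|z_j|^p\le\kappa k$. Let $b$ be the profile of order $J$ with $b_j=|z_j|^p$ for $k<j\le J+1$. Then*
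$$\frac{1-p}p\,W(b)\le\ln\frac\nu m+17\ln\frac Jk+2\ln\kappa+53 .$$

*Proof.* Put $\varepsilon_{k-1}=\kappa k$. For $k\le j\le J$, put $\varepsilon_j=\kappa k|z_{j+1}|^{1-p}$ and $\Delta_j=\ln(\varepsilon_{j-1}/\varepsilon_j)\ge0$. Then
$$\sum_{i>j}|z_i|\le\varepsilon_j\quad(k\le j\le J),\qquad\|z\|_1\le2\kappa k .$$
The quantity to be bounded is $D=\sum_{j=k}^J\Delta_j/(j-1)$.

*Step 1. A meromorphic function and its truncations.* On the line, normalize the nodes to have diameter $1$ and $t_1=0$, and let $\xi(w)=w$. On the circle, rotate so that $t_1=1$, and let $\xi(w)=e^{\mathrm iw}$. In both cases $t_i=\xi(\alpha_i)$, where $\alpha_1=0$ and the numbers $\alpha_i\in(-\pi,\pi]$ are at least $1/\nu$ apart. Define
$$K_i(w)=\frac{\xi(w)-t_1}{\xi(w)-t_i},\qquad F=\sum_{i=1}^nz_iK_i,\qquad F_j=\sum_{i=1}^jz_iK_i .$$
Here $K_1\equiv1$ and $F(0)=z_1$. For $k\le j\le J$, the function $F_j$ is rational of degree $j-1$ in $\xi$. As $\xi$ is injective on the unit disc, $F_j$ takes each value at most $j-1$ times there.

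Write $w=\rho e^{\mathrm i\theta}$ with $0<\rho\le1$ and $\sin\theta\ne0$, and set $\sigma=6/\sin^2\theta$. The mean of $\ln\sigma$ over $\theta$ is $\ln24$. We have $|K_i(w)|\le2/|\sin\theta|\le\sigma/3$. On the line this is immediate. On the circle it follows from
$$|K_i(w)|=\frac{|\sin(w/2)|}{|\sin((w-\alpha_i)/2)|}\le\frac{\sinh(\rho/2)}{|\operatorname{Im}w|/2}.$$
Therefore
$$|F-F_j|\le\sigma\varepsilon_j/3,\qquad|F|\le\sigma\kappa k . \tag{6}$$

*Step 2. The function is small on an outer circle.* Let $N=\lfloor m/J\rfloor$ and $\rho_1=1/N$. Let $Q$ be the Chebyshev polynomial $T_N$ on the line, and $Q(t)=t^N$ on the circle. Then $|Q(t_i)|\le1$. We claim that
$$|Q(\xi(w))-Q(t_i)|\ge\tfrac13\sin^2\theta\qquad(|w|=\rho_1).$$
On the circle this follows from $|Q(\xi(w))|=e^{-\sin\theta}$. On the line, write $w=\cos(u+\mathrm iv)$. Then $\sinh(N|v|)\ge N|\operatorname{Im}w|=|\sin\theta|$. Since $|Q(w)-1|+|Q(w)+1|=2\cosh(Nv)$, the distance from $Q(w)$ to $[-1,1]$ is at least $\cosh(Nv)-1\ge\frac13\sin^2\theta$. This proves the claim.

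For $k\le j\le J$, the polynomial $P(t)=\prod_{i\le j}(Q(t)-Q(t_i))$ has degree at most $m$. So $z$ annihilates the polynomial $t\mapsto(P(\xi)-P(t))/(\xi-t)$, which gives
$$P(\xi(w))F(w)=\sum_{i>j}z_iP(t_i)K_i(w).$$
By the claim, $|P(t_i)/P(\xi(w))|\le\sigma^j$ when $|w|=\rho_1$. Hence
$$|F(\rho_1e^{\mathrm i\theta})|\le\sigma^{j+1}\varepsilon_j\qquad(k\le j\le J). \tag{7}$$

*Step 3. The function is not small on an inner circle.* Put
$$\Lambda=\ln(\nu/m)+\ln(2J/k)>0,\qquad\rho_0=\rho_1e^{-\Lambda}.$$
Since $\rho_1\le2J/m$, we have $\rho_0\le k/\nu$. The poles of $F$ in the unit disc are simple and lie among the nonzero $\alpha_i$. Jensen's formula gives
$$\frac1{2\pi}\int_0^{2\pi}\ln|F(\rho_0e^{\mathrm i\theta})|\,d\theta\ge-2\sum_{l=1}^k\ln\frac kl\ge-2(k-1).$$
Let $E(\theta)=\ln^+(\kappa k/|F(\rho_0e^{\mathrm i\theta})|)$. By (6), $E(\theta)\le\ln(\sigma\kappa k/|F(\rho_0e^{\mathrm i\theta})|)$. Therefore
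$$\frac1{2\pi}\int_0^{2\pi}\frac{E(\theta)}{k-1}\,d\theta\le\frac{\ln(24\kappa k)}{k-1}+2\le7+\ln\kappa . \tag{8}$$

*Step 4. Area.* For $k\le j\le J$, let $U_j$ be the set of nonreal points of the annulus $\rho_0<|w|<\rho_1$ at which
$$\sigma\varepsilon_j<|F(w)|<\varepsilon_{j-1}/2 .$$
These sets are disjoint. By (6), on $U_j$ we have
$$\tfrac23|F|\le|F_j|\le\tfrac43|F|,\qquad\varepsilon_j<|F_j|<\varepsilon_{j-1}. \tag{9}$$
Define $\varphi=|F_j'/F_j|/(j-1)$ on $U_j$, and $\varphi=0$ outside these sets. The change of variable $\zeta=F_j(w)$ has multiplicity at most $j-1$, so
$$\iint\varphi^2\rho\,d\rho\,d\theta\le\sum_{j=k}^J\frac1{j-1}\iint_{\varepsilon_j<|\zeta|<\varepsilon_{j-1}}\frac{d\,\mathrm{area}(\zeta)}{|\zeta|^2}=2\pi D. \tag{10}$$

*Step 5. Length.* Fix $\theta$ with $\sin\theta\ne0$. Within the interval $(\ln\varepsilon_j,\ln\varepsilon_{j-1})$, let $x_j$ be the length of the part above $\ln|F(\rho_0e^{\mathrm i\theta})|$, and let $y_j$ be the length of the part below $\ln|F(\rho_1e^{\mathrm i\theta})|$. Then $\sum_jx_j\le E(\theta)$. By (7), $\sum_{i=k}^jy_i\le(j+1)\ln\sigma$ for every $j$. Put
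$$\omega=\sum_{j=k}^J\frac1{j-1}\le\frac32+\ln\frac Jk .$$
Summation by parts gives
$$\sum_{j=k}^J\frac{y_j}{j-1}\le\Big(\frac{k+1}{k-1}+\sum_{j=k+1}^J\frac1{j-1}\Big)\ln\sigma\le(\omega+2)\ln\sigma .$$

Let $I_j$ be the set of numbers in $(\ln(\sigma\varepsilon_j),\ln(\varepsilon_{j-1}/2))$ that are greater than $\ln|F(\rho_1e^{\mathrm i\theta})|$ and less than $\ln|F(\rho_0e^{\mathrm i\theta})|$. Its length is at least $\Delta_j-\ln(2\sigma)-x_j-y_j$.

If $I_j$ is nonempty, continuity provides a segment of the ray, contained in $U_j$, along which $\ln|F|$ passes from one end of $I_j$ to the other. By (9), $\ln|F_j|$ changes by at least $|I_j|-\ln2$ on that segment. So the integral of $|F_j'/F_j|$ over the part of the ray in $U_j$ is at least $|I_j|-\ln2$. This bound is trivial when $I_j$ is empty. Summing over $j$ yields
$$\int_{\rho_0}^{\rho_1}\varphi\,d\rho\ge D-\omega\ln(4\sigma)-\frac{E(\theta)}{k-1}-(\omega+2)\ln\sigma .$$

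Average over $\theta$, and use (8), the Cauchy–Schwarz inequality and (10):
$$D-8\omega-14-\ln\kappa\le\frac1{2\pi}\iint\varphi\,d\rho\,d\theta\le\sqrt{D\Lambda}\le\frac{D+\Lambda}2 .$$
Thus $D\le\Lambda+16\omega+28+2\ln\kappa$, which implies the lemma. ∎

Proposition 2 and Lemma 1 together give the first main result.

**Theorem 1.** *For any distinct real or unimodular nodes and any $r$, the following hold.*

*(a) For $0<p<1$,*
$$h(p,A,r,k)\le H_{m,k}\Big(\frac p{1-p}\Big(\ln\frac\nu m+19\ln\frac mk+53\Big)\Big).$$

*(b) Every $k$-sparse matrix is recovered by $l_{2,p}$-minimization whenever*
$$0<p<\max_{2k\le J\le m}\ \frac{c(J,k)}{\ln(\nu/m)+17\ln(J/k)+55}.$$

*Proof.* Let $z$ attain the maximum in (3).

(a) If $\sum_{j>k}|z_j|^p\ge m$, then $h(p)\le k/m\le H_{m,k}(0)$. Otherwise Lemma 1 applies with $J=m$ and $\kappa=m/k$. The claim then follows from $h(p)\le k/M(b)\le H_{m,k}(W(b))$.

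(b) The stated bound is less than $1$. Suppose that $p<1$ and $h(p)\ge1$. Then $\sum_{j>k}|z_j|^p\le k$. For $2k\le J\le m$, the profile of order $J$ in Lemma 1 has mass at most $k$. By Proposition 2, with $J$ in place of $m$, its cost is at least $c(J,k)$. Lemma 1 with $\kappa=1$, together with $c(J,k)<2$, gives
$$c(J,k)/p\le\ln(\nu/m)+17\ln(J/k)+55.$$
So $p$ lies outside the stated range. ∎

## 3 THE SHARP EXPRESSION OF THE CRITICAL EXPONENT

We now show that the leading term in Lemma 1 is attained for every profile. Two constructions come first, and the remaining main theorems follow from them.

Both constructions use divided differences. If $T$ is a set of at least $m+1$ nodes, then
$$z_t=\prod_{t'\in T\setminus\{t\}}(t-t')^{-1}\quad(t\in T),\qquad z_t=0\quad(t\notin T) \tag{11}$$
annihilates all polynomials of degree at most $|T|-2$. Hence $z\in Ker(A)$.

Given a profile $b$ of order $m$ and $0<p\le1$, we write
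$$g_l=\frac{\ln(b_l/b_{l+1})}{p(l-1)},\qquad\text{so that}\qquad\sum_{l=k}^mg_l=\frac{W(b)}p,\qquad\prod_{l=k}^{j-1}e^{-(l-1)g_l}=b_j^{1/p}. \tag{12}$$

**Lemma 2.** *Let the nodes be equispaced and $L=\ln(n/m)$. Let $b$ be a profile of order $m$, let $0<p\le1$ and $k<J\le m+1$, and assume*
$$W(b)/p\le L-6\ln(J/k)-22 .$$

*(a) If $J=m+1$, then $h(p)\ge k/M(b)$.*

*(b) If $J\ge15k$ and $pJ\ge4$, then $h(p)\ge k\big/\big(\sum_{j=k+1}^Jb_j+2ke^{-pJ/2}\big)$.*

*Proof.* Label the nodes in order by consecutive integers that include all integers in $[-n/4,n/4]$. Up to a common factor, the distance between the nodes labelled $x$ and $y$ is $d(x-y)$. Here $d(x)=|x|$ on the line, and $d(x)=\frac n\pi|\sin\frac{\pi x}n|$ on the circle.

On $[0,n/2]$ the function $d$ is increasing, $d(x)/x$ is nonincreasing, and $2x/\pi\le d(x)\le x$. We also use the identities
$$d(y-x)d(y+x)=d(y)^2-d(x)^2\quad(0\le x\le y\le n/4),\qquad\prod_{l>j}\Big(1-\frac{j^2}{l^2}\Big)^{-1}=\binom{2j}j\le4^j. \tag{13}$$

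*Step 1. Choice of the support.* Set $x_l=l$ for $1\le l\le k$. For $k\le l<J$ set $x_{l+1}=\lceil x_le^{G_l}\rceil$, where
$$G_k=g_k+15,\qquad G_l=g_l+\frac5{l-1}\quad(l>k).$$
For $l\ge k$ we have $(1+1/l)^2\le x_{l+1}/x_l\le(1+1/l)e^{G_l}$. Thus $x_l/l$ is nondecreasing for all $l$, and $x_l/l^2$ is nondecreasing for $l\ge k$. Moreover,
$$\ln(x_J/k)\le W(b)/p+6\ln(J/k)+17.5\le L-4.5 .$$
The hypothesis forces $L\ge22$, so $s=\lfloor n/(4m)\rfloor$ is at least $n/(8m)$. Since $e^{4.5}>72$, we obtain $x_J\le sk/9$.

In case (a) let $Y=\varnothing$. In case (b) let $Y=\{\pm su:k<u\le m\}$. The set $T=\{x_1,\dots,x_J\}\cup Y$ lies in $[-n/4,n/4]$ and has at least $m+1$ elements. Let $z$ be the null vector (11) on the nodes with these labels.

*Step 2. The entries at $x_j$.* For $i\le k<j\le J$,
$$\frac{|z_{x_j}|}{|z_{x_i}|}=\prod_{t\in T\setminus\{x_i,x_j\}}\frac{d(x_i-t)}{d(x_j-t)}.$$
We split the factors into three groups.

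For $t=x_l$ with $l<j$, the numerator is at most $x_{\max\{l,k\}}$ and the denominator is at least $\frac2\pi x_j(1-l/j)$. Since $\prod_{l<j}(1-l/j)\ge e^{-j}$, these factors contribute at most
$$\Big(\frac{\pi e}2\Big)^j\prod_{l=k}^{j-1}\Big(\frac{x_l}{x_{l+1}}\Big)^{l-1}\le\Big(\frac{\pi e}2\Big)^je^{-5j}b_j^{1/p}.$$
Here we used (12) and $15(k-1)+5(j-1-k)\ge5j$.

For $t=x_l$ with $l>j$, the factor is at most $(x_l-x_i)/(x_l-x_j)\le(1-j^2/l^2)^{-1}$. These factors contribute at most $4^j$.

By (13), each pair $\pm su\in Y$ contributes at most $(1-d(x_j)^2/d(su)^2)^{-1}\le(1-k^2/u^2)^{-1}$. Together these pairs contribute at most $4^k\le4^j$.

Since $8\pi e<e^5$, we conclude that
$$|z_{x_j}|^p\le b_j\min_{i\le k}|z_{x_i}|^p\qquad(k<j\le J). \tag{14}$$
Taking $S=\{x_1,\dots,x_k\}$ proves (a).

*Step 3. The entries on $Y$.* Let $y=\pm su\in Y$ and $i\le k$. By (13),
$$\prod_{t\in T\setminus\{x_i\}}d(x_i-t)\le(sk/9)^{J-1}\prod_{l=k+1}^md(sl)^2 .$$
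The product of the distances from $y$ to the other points of $\{sl:|l|\le m\}$ is
$$\prod_{l=1}^{m+u}d(sl)\prod_{l=1}^{m-u}d(sl)\ge\prod_{l=1}^md(sl)^2.$$
The $2k+1$ points with $|l|\le k$ do not belong to $Y$, and each accounts for a factor of at most $2su$. Also $d(y-x_l)\ge su/\pi$ for every $l\le J$. Hence
$$\prod_{t\in T\setminus\{y\}}d(y-t)\ge(su/\pi)^J(2su)^{-2k-1}\prod_{l=1}^md(sl)^2 .$$
Now use $\prod_{l\le k}d(sl)\ge(2sk/(\pi e))^k$, and put $\eta=k/(eu)<1/e$. We get
$$\frac{|z_y|}{|z_{x_i}|}\le2\pi\Big(\frac{\pi k}{9u}\Big)^{J-1}\Big(\frac{\pi eu}k\Big)^{2k}\le\eta^{-2}\eta^{J-1}\eta^{-6k}\le\eta^{J/2},$$
because $J\ge15k$. Since $pJ/2\ge2$,
$$\sum_{y\in Y}\frac{|z_y|^p}{|z_{x_i}|^p}\le2e^{-pJ/2}\sum_{u>k}\frac{k^2}{u^2}\le2ke^{-pJ/2}.$$
Together with (14), this proves (b). ∎

For arbitrary nodes, the pigeonhole principle supplies the required scales.

**Lemma 3.** *Let the nodes be any distinct real or unimodular numbers, and let $0<p\le1$. If a profile $b$ of order $m$ satisfies $W(b)/p\le\ln n-4m$, then $h(p)\ge k/M(b)$.*

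*Proof.* A subset of the line or circle of diameter $\delta$ lies in an interval or arc of length at most $\pi\delta$. For $\gamma\ge1$, it can therefore be split into at most $5\gamma$ parts of diameter at most $\delta/\gamma$.

Let $E_{m+1}$ be the set of all nodes. For $l=m,\dots,k$, split $E_{l+1}$ with $\gamma=8e^{g_l}$, and let $E_l$ be a part with the most elements. Then
$$|E_k|\ge n\,40^{-(m+1-k)}e^{-W(b)/p}\ge40^{k-1}\ge k .$$
The diameters $\delta_l$ of the sets $E_l$ are thus positive, and $\delta_l/\delta_{l+1}\le e^{-g_l}/8$.

Choose distinct $y_1,\dots,y_k\in E_k$. For $k<j\le m+1$, one of two points realizing the diameter of $E_j$ is at distance at least $(\delta_j-\delta_{j-1})/2\ge\delta_j/4$ from $E_{j-1}$. Call that point $y_j$.

Let $z$ be given by (11) on $\{y_1,\dots,y_{m+1}\}$, and let $i\le k<j$. The ratio $|z_{y_j}|/|z_{y_i}|$ is the product of the factors $|y_i-y_l|/|y_j-y_l|$ over $l\ne i,j$. Such a factor is at most $4\delta_{\max\{l,k\}}/\delta_j$ when $l<j$, and at most $1+4\cdot8^{j-l}$ when $l>j$. By (12),
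$$\frac{|z_{y_j}|}{|z_{y_i}|}\le e^{4/7}4^{j-2}\prod_{l=k}^{j-1}\Big(\frac{\delta_l}{\delta_{l+1}}\Big)^{l-1}\le e^{4/7}2^{-(j-2)}b_j^{1/p}\le b_j^{1/p}.$$
Take $S=\{y_1,\dots,y_k\}$. ∎

We can now identify the critical exponent.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n>m\ge2k\ge4$, let the nodes be equispaced, and put $L=\ln(n/m)$. Then, for every $r$,*
$$\left|\frac{c(m,k)}{p^*(A,k)}-L\right|\le C\ln\big(2+\min\{m/k,\,L\}\big).$$
*In particular, $p^*(A,k)\ln(n/m)/c(m,k)\to1$ as $n/m\to\infty$, uniformly in $m$, $k$ and $r$.*

*Proof.* Write $c=c(m,k)$ and $\Gamma=2+\min\{m/k,L\}$.

*Step 1. The upper bound on $c/p^*$.* Take $J=\min\{m,k\lceil L+4\rceil\}$, so that $2\le J/k\le\Gamma+3$. If $J<m$, then $J\ge4k$, and Proposition 2(c) gives $c(J,k)\ge1/k$ and $c-c(J,k)\le5/J$. In either case $c/c(J,k)\le1+5/(L+4)$. Theorem 1(b) and $\nu\le n$ now give
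$$\frac c{p^*}\le\Big(1+\frac5{L+4}\Big)\Big(L+17\ln\frac Jk+55\Big)\le L+C\ln\Gamma .$$

*Step 2. The lower bound on $c/p^*$.* For $L<100$ this is trivial once $C$ is large, so assume $L\ge100$. If $m<2k\lceil L^2\rceil$, take $J=m+1$. Otherwise take $J=k\lceil L^2\rceil$. In both cases $J/k\le2\lceil L^2\rceil$ and $J/k\le2\Gamma^2$. Define
$$p=\frac c{L-6\ln(J/k)-22}.$$
The denominator exceeds $2$, so $0<p<1$. By monotonicity of $h$, it suffices to prove $h(p)\ge1$. We apply Lemma 2 to $b=a^{k(k-1)}$, which has mass $k$ and cost $c$.

If $J=m+1$, Lemma 2(a) gives $h(p)\ge1$.

Otherwise $15k\le J\le m/2$ and $c\ge1/k$, so $pJ\ge L$. By (5),
$$\sum_{j=k+1}^Jb_j+2ke^{-pJ/2}\le k-\frac{k(k-1)}{J-1}+2ke^{-L/2}\le k-\frac k{2\lceil L^2\rceil}+2ke^{-L/2}\le k .$$
Lemma 2(b) gives $h(p)\ge1$. ∎

Theorem 2 also covers real signals measured at the frequencies $|l|\le f$, where $m=2f+1$. Indeed, multiplying the columns by unimodular numbers does not change $h$. After the frequencies are centred in this way, a complex null vector is a pair of real null vectors, and the averaging argument of Proposition 1 applies with $r=2$.

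**Theorem 3.** *Let the nodes be any distinct real or unimodular numbers, and assume $\ln n>4m$. Then, for $0<p\le1$,*
$$h(p,A,r,k)\ge H_{m,k}\big(p(\ln n-4m)\big),\qquad p^*(A,k)\le\frac{c(m,k)}{\ln n-4m}.$$
*If $m$ and $k$ are fixed and $n\to\infty$ along node sets with $\ln\nu/\ln n\to1$, for example equispaced ones, then*
$$h(s/\ln n,A,r,k)\to H_{m,k}(s)\qquad\text{for every }s>0 .$$

*Proof.* Apply Lemma 3 to the profile $a^\mu$ whose cost is $p(\ln n-4m)$. By (4), this gives the first inequality. The second follows from $H_{m,k}(c(m,k))=1$ and monotonicity; it is trivial if its right side exceeds $1$. The limit follows from the first inequality, Theorem 1(a) and the continuity of $H_{m,k}$. ∎

By Theorems 2 and 3, when $m=o(\ln n)$ no real or unimodular nodes improve on the critical exponent of equispaced nodes by more than a factor $1+o(1)$. We close this section with two examples.

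**Example 2.** For $k=2$ we have $c(4,2)=\frac12\ln2$, so Example 1 is asymptotically sharp. For $m=6$ the extremal profile and its cost are
$$(a_3,\dots,a_7)=\big(1,\tfrac13,\tfrac29,\tfrac29,\tfrac29\big),\qquad c(6,2)=\tfrac12\ln3+\tfrac13\ln\tfrac32=0.684\ldots$$
The corresponding null vector has three nodes in a tight cluster, one at an intermediate distance and three far away. A profile of mass $2$ with only one drop costs at least $\ln2=0.693\ldots$. The intermediate scale is therefore needed to reach the threshold.

**Example 3.** Fix $k\ge2$, let $m=2k$, and take $n$ equispaced nodes from $-1$ to $1$. The matrix $AA^T/n$ converges to a positive definite matrix that is not a multiple of the identity. Hence the ratio $\lambda$ of its extreme eigenvalues has a finite limit greater than $1$. Theorem 5 of [1] would give recovery for all
$$p<\frac{\ln(1+1/k)}{\ln\big((\sqrt2+1)(\lambda n-n-2\lambda+3)/4\big)}\sim\frac{\ln(1+1/k)}{\ln n}.$$
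Theorem 2 gives $p^*\ln n\to\frac1k\ln\frac k{k-1}$, and
$$\frac1k\ln\frac k{k-1}\le\frac{\ln2}k<\frac2{2k+1}\le\ln\Big(1+\frac1k\Big).$$
So that statement of [1] fails for all large $n$. The difficulty is in Lemma 2(a) of [1]: the smallest nonzero eigenvalue of $A^TA$ need not be a lower bound for $\|Ax\|_2^2/\|x\|_2^2$ on sparse vectors.

## 4 CONCLUSION

For equispaced nodes and large $n/m$, the boundary of recovery by $l_{2,p}$-minimization is $p\ln(n/m)\sim c(m,k)$. Up to a factor $1.04+o(1)$ in $p$, recovery holds exactly when
$$\frac1{2k-1}>\frac1m+\frac{p\ln(n/m)}4 .$$
The first term on the right expresses the algebraic requirement $m\ge2k$. The second is the price of replacing $0$ by $p$, and it does not decrease when more measurements are taken at the same ratio $n/m$. In particular, $4k$ rows already give about half of the exponent obtainable from arbitrarily many.

These results concern global minimizers and exact data, and the additive constants have not been optimized. The formula for equispaced nodes is uniform in all parameters. Their optimality among all node sets is proved only for $m=o(\ln n)$, and we do not know whether it holds whenever $n/m\to\infty$.

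## References

[1] C. Wang and J. Peng. Analysis of equivalence relation in joint sparse recovery. arXiv:1701.01850, 2017.

[2] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *Appl. Comput. Harmon. Anal.*, 22:335–355, 2007.

[3] S. Foucart and R. Gribonval. Real versus complex null space properties for sparse vector recovery. *C. R. Math. Acad. Sci. Paris*, 348:863–865, 2010.

[4] M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. *Appl. Comput. Harmon. Anal.*, 30:402–406, 2011.

[5] Q. Sun. Recovery of sparsest signals via $\ell^q$-minimization. *Appl. Comput. Harmon. Anal.*, 32:329–341, 2012.

[6] L. Chen and Y. Gu. On the null space constant for $\ell_p$ minimization. arXiv:1503.00426, 2015.

[7] C. Wang and F. Zhou. Exact sparse reconstruction form Vandermonde matrices. arXiv:1706.05694, 2017.

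[8] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67:906–956, 2014.

[9] D. L. Donoho. Superresolution via sparsity constraints. *SIAM J. Math. Anal.*, 23:1309–1331, 1992.

[10] L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385, 2015.

[11] W. Li and W. Liao. Stable super-resolution limit and smallest singular value of restricted Fourier matrices. arXiv:1709.03146, 2017.

[12] D. Batenkov, L. Demanet, G. Goldman and Y. Yomdin. Conditioning of partial nonuniform Fourier matrices with clustered nodes. arXiv:1809.00658, 2018.

[13] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 26:395–407, 2009.

[14] W. K. Hayman. *Multivalent Functions*, second edition. Cambridge University Press, 1994.
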